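# A NECESSARY AND SUFFICIENT CONDITION FOR CONSISTENCY OF CROSS-VALIDATED NEAREST NEIGHBOR ESTIMATES

Claude

*Autonomous unpublished manuscript*

Take a continuous regression function on a compact set in $R^p$, arbitrary distinct design points, monotone weights of order $1/h$ on $h$ neighbors, and nonconstant i.i.d. errors. We show that the nearest neighbor estimate tuned by least squares cross-validation is consistent, in average squared error over the design, if and only if the average of the errors tends to zero in probability. Not even a first moment is required. The same condition yields an oracle inequality whose leading constant tends to one. For triangular arrays of independent, centered, nondegenerate errors, bounded second moments suffice and bounded moments of lower order do not.

*Key words and phrases.* Cross-validation, consistency, nearest neighbor estimates, heavy tails, oracle inequality.

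## 1. Introduction

Let $\mathscr X\subset R^p$ be compact, let $f$ be continuous on $\mathscr X$, and put $F=\sup|f|$. We observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

at distinct nonrandom points of $\mathscr X$. These points may change with $n$ and are otherwise unrestricted. The vectors of observations, regression values and errors are denoted by $\mathbf y$, $\mathbf f$ and $\varepsilon$. Limits of random variables are in probability.

List the indices as $i(0)=i,\ i(1),\dots,i(n-1)$ in order of distance from $x_i$, settling ties without reference to $\mathbf y$. Define matrices $P_r$ by $(P_r\mathbf y)_i=y_{i(r)}$. For $h\in H_n=\{1,\dots,n-1\}$ and weights $W(r)=W_{n,h}(r)$, set

$$\tilde M(h)=\sum_{r=1}^hW(r)P_{r-1},\qquad M(h)=\sum_{r=1}^hW(r)P_r .$$

The $h$ nearest neighbor estimate is $\tilde M(h)\mathbf y$, and $M(h)\mathbf y$ is its deleted version. Their losses are

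$$\tilde L(h)=n^{-1}\|\mathbf f-\tilde M(h)\mathbf y\|^2,\qquad L(h)=n^{-1}\|\mathbf f-M(h)\mathbf y\|^2 .$$

Cross-validation selects a minimizer $h^*\in H_n$ of

$$CV(h)=\|\mathbf y-M(h)\mathbf y\|^2. \tag{1.2}$$

Following work of Wong (1983) on kernel estimates, Li (1984) proved that

$$\tilde L(h^*)\to0 \tag{1.3}$$

when the errors have bounded fourth moments and the design fills $\mathscr X$ evenly. Later papers sharpened the conclusion under moment conditions at least as strong. Li (1987) obtained asymptotic optimality from a finite moment of order $4m$, for an integer $m\ge1$, and a lower bound on the smallest risk that depends on $m$. Andrews (1991) allowed unequal variances. Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8) treated random designs with bounded responses. Azadkia (2019) allowed any design and showed, for sub-Gaussian errors, that the risk of the deleted estimate at $h^*$ is within $O_P\{(\log n/n)^{1/2}\}$ of the smallest risk. For data with outliers, Leung (2005) replaced the squared criterion by a robust one. We know of no earlier characterization of the error distributions for which (1.3) holds.

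Our characterization uses the following conditions.

(C.1) The errors are i.i.d., with a fixed distribution that is not a point mass.

(C.2) $W_{n,h}(r)$ is nonnegative and nonincreasing in $r$, vanishes for $r>h$, and sums to one.

(C.3) $W_{n,h}(1)\le\lambda/h$ for a constant $\lambda$.

Under (C.1)–(C.3), for each design and each continuous $f$, we prove that **(1.3) holds if and only if**

$$tP(|\varepsilon_1|>t)\to0\quad\text{and}\quad E\varepsilon_11\{|\varepsilon_1|\le t\}\to0\qquad(t\to\infty). \tag{1.4}$$

By the Kolmogorov–Feller theorem (Feller, 1971, Section VII.7), (1.4) is equivalent to $\bar\varepsilon=n^{-1}\sum\varepsilon_i\to0$. It holds for every distribution with mean zero. It also holds for some with no mean, such as symmetric ones with tails of order $1/(t\log t)$. When (1.4) fails, no choice of $h$ is consistent, even one made with knowledge of $f$.

The proof gives a bound as well. Put

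$$e=\varepsilon-\bar\varepsilon\mathbf 1,\qquad s^2=\|e\|^2/n,\qquad \eta=s^2/n,$$

$$\Lambda=\log(3+1/\eta),\qquad \rho=(\eta\Lambda)^{2/3},\qquad \delta_n=\rho^{1/2}+|\bar\varepsilon| .$$

Under (C.1)–(C.3) and (1.4), we show that $\delta_n\to0$ and

$$\tilde L(h^*)^{1/2}\le(1+o_P(1))\min_hL(h)^{1/2}+O_P(\delta_n). \tag{1.5}$$

On the right, $L$ may be replaced by $\tilde L$ if in addition

(C.4) $|W_{n,h}(r+1)-W_{n,h-1}(r)|\le\lambda/h^2$ for $1\le r<h$.

Conditions (C.2)–(C.4) hold when $W(r)$ is proportional to $K((r-1)/h)$, with $K\ge0$ nonincreasing and Lipschitz and $K(0)>0$. This covers the uniform, triangular and quadratic weights of Stone (1977). Section 3 treats errors with unequal distributions and includes the theorem of Li (1984) as a special case.

We start, as Li did, by expanding (1.2). He showed that the cross terms are $o_P(n)$. Having no moments at our disposal, we instead condition on the unordered errors and compare the cross terms with the realized loss. Define

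$$b=\mathbf f-M(h)\mathbf f,\qquad \tilde b=\mathbf f-\tilde M(h)\mathbf f,\qquad V=ns^2/h,\qquad D(N)=\sum_je_j^2\sum_iN_{ij}^2,$$

where $N$ is any matrix. The argument $h$ will often be suppressed. Since $M\mathbf 1=\mathbf 1$,

$$\Gamma(h):=CV(h)-\|e\|^2=\|b-Me\|^2+2\langle b,e\rangle-2\langle e,Me\rangle . \tag{1.6}$$

Write $X\lesssim Y$ if, for each $\alpha>0$, there is a constant $K=K(\alpha,p,\lambda,F)$ such that

$$P\{|X(h)|\le KY(h)\text{ for all }h\in H_n\}\ge1-\alpha\qquad(n\ge5).$$

Let $\varphi$ be any one of

$$\varphi_1(h)=\Lambda(1+V/n)^{1/4},\qquad\varphi_2(h)=h^{1/2},\qquad\varphi_3(h)=(n/h)^{1/4}.$$

The argument rests on four statements. The first three hold under (C.2) and (C.3) for *every exchangeable* error vector. Both sides are read as zero when $s=0$.

(S.1) Let $g\in\{b,\tilde b\}$ and $N\in\{I,M,\tilde M\}$, and let $m$ be a positive integer depending only on $s$ and $n$. Then
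$$\langle g,Ne\rangle\lesssim s\varphi^{1/2}\{m^{1/2}\|g\|+(n/m)^{1/2}\},\qquad\langle\mathbf 1,Ne\rangle\lesssim s(n\varphi)^{1/2}.$$

(S.2) For $N\in\{M,\tilde M\}$,
$$|\langle e,Me\rangle|+\big|\,\|Ne\|^2-D(N)\big|\lesssim s(V\varphi)^{1/2}.$$

(S.3) $V/\varphi\lesssim D(\tilde M)$.

(S.4) Under (C.1)–(C.3) and (1.4), each fixed $h$ has a constant $c>0$ such that
$$P\big[\min\{\Gamma(h)/n,\ L(h),\ \tilde L(h)\}\ge c\big]\to1.$$

The first two statements show that $\Gamma$ and $nL$ are both close to $\|b\|^2+D(M)$. The third shows that this quantity is large enough to absorb the approximation errors, and it is what replaces assumptions on the design. The fourth rules out bounded values of $h^*$.

## 2. Consistency results

Conditions (C.2) and (C.3) are in force throughout this section. The letters $c$ and $C$ denote positive constants whose values may change. We use two lemmas, both proved in the Appendix.

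Let $d_k(j)$ be the number of indices $i$ with $j\in\{i(1),\dots,i(k)\}$.

**LEMMA 2.1.** *There is $\gamma\ge1$, depending only on $p$, such that for $0\le k<n$ and $\theta>0$:*

*(i) $d_k(j)\le\gamma k$ for every $j$;*

*(ii) $\#\{j:1+d_k(j)\le\theta(k+1)\}\le8\gamma\theta n$.*

Part (i) is the cone lemma of Stone (1977), which is also Lemma 2.2 of Li (1984). Part (ii) goes the other way: few observations can be used much less often than the average.

Put $Q(B;z)=\sum_{i\ne j}B_{ij}z_iz_j$. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|_F$ is the Frobenius norm.

**LEMMA 2.2.** *Let $n\ge5$. Suppose either that $z$ has independent centered coordinates with variances at most $\sigma^2$, or that $z$ is a uniform random permutation of a fixed vector with sum zero and squared length $n\sigma^2$. Let $0\le u_1\le\dots\le u_H$ be vectors, and let $0\le U_1\le\dots\le U_H$ and $0\le B_1\le\dots\le B_H$ be $n\times n$ matrices. Then, with an absolute constant $C$,*

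$$E\max_{k,l}\langle u_k,B_lz\rangle^2\le C\sigma^2\|B_H^Tu_H\|^2,$$

$$E\max_{k,l}Q(U_k^TB_l;z)^2\le C\sigma^4\big(\|U_H^TB_H\|_F^2+\kappa^2\big),$$

*where $\kappa$ is the largest row or column sum of $U_H^TB_H$.*

Let $S_k=\sum_{1\le r\le\min(k,n-1)}P_r$. Its row sums are at most $k$ and its column sums at most $\gamma k$. Hence its operator norm is at most $\gamma^{1/2}k$. Also $\|S_k\|_F^2\le nk$. Summation by parts gives

$$M=\sum_{k=1}^h\{W(k)-W(k+1)\}S_k,\qquad \tilde M=W(1)I+\sum_{k=1}^h\{W(k+1)-W(k+2)\}S_k. \tag{2.1}$$

The column sums of $M$ are thus at most $\gamma$. Moreover $\tilde M-W(1)I\le M$, and the absolute row sums of $\tilde M-M$ are $2W(1)$. Therefore

$$D(M)\le\gamma W(1)\|e\|^2,\qquad D(\tilde M)\le D(M)+W(1)^2\|e\|^2,\qquad\|\tilde b-b\|\le2FW(1)n^{1/2}. \tag{2.2}$$

Partition $\mathscr X$ into $N_t$ cells of diameter at most $t$. At most $N_th$ design points lie in cells containing $h$ or fewer points. Every other point has $h$ neighbors within distance $t$. If $\omega$ is the modulus of continuity of $f$, it follows that

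$$\|b\|^2\le n\omega(t)^2+4F^2N_th. \tag{2.3}$$

In particular, $\|b\|^2/n\to0$ whenever $h/n\to0$.

In the next three proofs we condition on the order statistics of the errors. Then $e$ is a random permutation of the kind in Lemma 2.2, with $\sigma=s$, and we may assume $s>0$. Divide $H_n$ into blocks $H/2<h\le H$, where $H=1,2,4,\dots$ and $H<2n$. Each $\varphi$ varies by a factor of at most 2 on a block, and

$$\sum_H1/\varphi(H)\le C. \tag{2.4}$$

For $\varphi_1$, this holds because at most $C\Lambda$ blocks have $H\ge n\eta$, while the other terms are bounded by a geometric series. Markov's inequality, applied to $\sum_HX_H^2/\{a_H^2\varphi(H)\}$, now gives the rule

$$EX_H^2\le Ca_H^2\text{ for every }H\quad\Longrightarrow\quad X_H\lesssim a_H\varphi(H)^{1/2}. \tag{2.5}$$

On the block $H$, (2.1) expresses $M$ and $\tilde M$ as combinations of the members of

$$\mathscr S_H=\{I,\ S_1/H,\dots,S_H/H\},$$

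with nonnegative coefficients of total at most $1+2\lambda$.

**PROOF OF (S.1).** Fix $H$ and put $T_k=H^{-1}\sum_{1\le r\le\min(k,n-1)}(\mathbf f-P_r\mathbf f)$. As in (2.1), $g=\sum_{k\le H}c_kT_k$ with $c_k\ge0$ and $\sum c_k\le2\lambda$.

Cut $(0,H]$ into $m$ equal intervals, and let $k'$ be the first integer in the interval containing $k$. Let $\Pi$ be the orthogonal projection onto the span of the $T_{k'}$, which has dimension at most $m$. Since $\|T_k-T_{k'}\|\le2Fn^{1/2}/m$, the vector $v=\sum c_kT_{k'}$ satisfies $\|v\|\le\|g\|+Cn^{1/2}/m$. Writing $g=v+(g-v)$, we get

$$|\langle g,Ne\rangle|\le C(\|g\|+n^{1/2}/m)X_H+CY_H,$$

where

$$X_H=\max_{B\in\mathscr S_H}\|\Pi Be\|,\qquad Y_H=\max_{k\le H,\ B\in\mathscr S_H}|\langle T_k-T_{k'},Be\rangle| .$$

Apply Lemma 2.2 to the positive and negative parts of each vector in an orthonormal basis of the range of $\Pi$, treating $B=I$ separately. This gives $EX_H^2\le Cms^2$.

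Next, split each $\mathbf f-P_r\mathbf f$ into positive and negative parts. Within one interval, $T_k-T_{k'}$ is then the difference of two nondecreasing sequences of nonnegative vectors, all of length at most $2Fn^{1/2}/m$. Lemma 2.2 and a sum over the intervals give $EY_H^2\le Cs^2n/m$. The first assertion now follows from (2.5).

The second follows in the same way from $E\max_{B\in\mathscr S_H}\langle\mathbf 1,Be\rangle^2\le Cns^2$. □

**PROOF OF (S.2).** We have $\langle e,Me\rangle=Q(M;e)$ and $\|Ne\|^2-D(N)=Q(N^TN;e)$. On the block $H$, both are bounded in absolute value by a constant times

$$X_H=\max_{U,B\in\mathscr S_H}|Q(U^TB;e)| .$$

The pair $U=B=I$ contributes zero. The matrices $S_H/H$ and $S_H^TS_H/H^2$ have squared Frobenius norms at most $\gamma n/H$, and row and column sums at most $\gamma$. Lemma 2.2 gives $EX_H^2\le Cs^4n/H$, and (2.5) finishes the proof. □

**PROOF OF (S.3).** For the block $H$, put $k=\lceil H/(4\lambda)\rceil$. By (C.3), the first $k-1$ weights sum to at most $1/2$. Hence $k\le h$ and $W(k)\ge1/(2h)$, so

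$$\sum_i\tilde M_{ij}^2\ge\{1+d_{k-1}(j)\}/(4h^2).$$

Let $\mathscr B$ be the union, over all blocks, of the sets $\{j:1+d_{k-1}(j)\le\theta k/\varphi(H)\}$. By Lemma 2.1(ii) and (2.4),

$$\#\mathscr B\le C\theta n,\qquad\sum_i\tilde M(h)_{ij}^2\ge\frac{\theta}{32\lambda h\varphi(h)}\quad\text{for all }j\notin\mathscr B,\ h\in H_n. \tag{2.6}$$

Under our conditioning $\mathscr B$ is fixed, so $E\sum_{j\in\mathscr B}e_j^2\le C\theta ns^2$. Thus $\sum_{j\notin\mathscr B}e_j^2\ge ns^2/2$ with probability at least $1-2C\theta$. On this event, $D(\tilde M)\ge\theta V/(64\lambda\varphi)$ for every $h$. □

The first condition in (1.4) gives $\max_i|\varepsilon_i|=o_P(n)$ and

$$E\varepsilon_1^21\{|\varepsilon_1|\le n\}\le2\int_0^ntP(|\varepsilon_1|>t)\,dt=o(n).$$

It therefore implies $\eta\to0$, and the whole of (1.4) implies $\delta_n\to0$. Also, (C.1) implies $1/s^2=O_P(1)$, because $ns^2\ge\frac12\sum_{i\le n/2}(\varepsilon_{2i}-\varepsilon_{2i-1})^2$.

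**PROOF OF (S.4).** Here constants may depend on $h$. Let $G$ be one of

$$M^TM,\qquad \tilde M^T\tilde M,\qquad M^TM-M-M^T.$$

This symmetric matrix has bounded entries and, by Lemma 2.1(i), boundedly many nonzero entries in each row. Its diagonal is nonnegative and its trace is at least $n/h$. We first show that

$$P(\varepsilon^TG\varepsilon\ge cn)\to1. \tag{2.7}$$

Fix $a>0$, and let $t$ be the larger of $n^{1/4}$ and $\inf\{x\ge0:P(|\varepsilon_1|>x)\le a/n\}$. Let $u_i$ be $\varepsilon_i$ clipped to $[-t,t]$. Put $w_i=\varepsilon_i-u_i$, $\mu=Eu_1$ and $v=Eu_1^2$. Then $\mu\to0$ by (1.4), and $v\ge E\min(\varepsilon_1^2,1)>0$. The choice of $t$ gives $P(w_i\ne0)\le a/n$ and, for large $n$, $t^2\le nv/a$.

The diagonal part of $\varepsilon^TG\varepsilon$ is at least $\sum G_{jj}u_j^2$. This sum has mean at least $nv/h$ and variance at most $Cnt^2v\le Cn^2v^2/a$. So it exceeds $nv/(2h)$ with probability at least $1-C/a$.

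The off-diagonal part is

$$Q(G;u)+2\sum_iw_i\sum_{j\ne i}G_{ij}u_j+Q(G;w).$$

The first term has second moment at most $C(n^2\mu^4+n\mu^2v+nv^2)$, so it is $o_P(nv)$. The last vanishes with probability at least $1-Ca^2/n$. By independence,

$$E\sum_i1\{w_i\ne0\}\Big|\sum_{j\ne i}G_{ij}u_j\Big|\le Cav^{1/2}.$$

Since $\max|w_i|=o_P(n)$, the middle term is also $o_P(nv)$. As $a$ is arbitrary, (2.7) follows.

For fixed $h$, the argument for (2.3) shows that $\|b\|$ and $\|\tilde b\|$ are $o(n^{1/2})$. The first two choices of $G$ therefore give the assertions on $L$ and $\tilde L$. With the third choice,

$$\Gamma(h)\ge\varepsilon^TG\varepsilon+2\langle b,(I-M)e\rangle .$$

By (S.1) with $\varphi_2$ and $m=1$, the last term is $O_P(sn^{1/2})=o_P(n)$. □

**PROOF THAT (1.4) IMPLIES (1.3) AND (1.5).** Assume (C.1) and (1.4). Let $h$ be any random index with $h\to\infty$, and put $R=R(h)=\|b\|^2+D(M)$.

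By (2.2) and (S.3) with $\varphi_2$, we have $V/h^{1/2}=O_P(R+V/h)$. Since $h\to\infty$, this gives $V/h^{1/2}=O_P(R)$. Using (2.2) again, together with $1/s^2=O_P(1)$, we obtain

$$V/h=o_P(R),\qquad D(\tilde M)\le D(M)+o_P(R),\qquad\|\tilde b-b\|^2=o_P(R). \tag{2.8}$$

Now (S.3) with $\varphi_1$ yields

$$V=O_P(\varphi_1R),\qquad(\varphi_1/\Lambda)^3=(1+V/n)\Lambda/\varphi_1\le1+O_P(\Lambda R/n). \tag{2.9}$$

Put $\tau=n\rho(\varphi_1/\Lambda)^3$. Since $\rho\Lambda\to0$, we have $\tau\le n\rho+o_P(R)$. Choose $m=\lceil(\eta\Lambda)^{-1/3}\rceil$. With probability tending to one, $\eta\Lambda^2\le\rho\le1$, and then

$$s^2\varphi_1m\le2\tau,\qquad s(\varphi_1n/m)^{1/2}\le\tau,\qquad s^2\varphi_1^2\le\tau .$$

So, with $\varphi=\varphi_1$, the bounds on $\langle g,Ne\rangle$ in (S.1) and the bound in (S.2) are all $O_P\{(R\tau)^{1/2}+\tau\}$.

If $X\ge0$ and $|X^2-R|=O_P\{(R\tau)^{1/2}+\tau\}$, then $|X-R^{1/2}|=O_P(\tau^{1/2})$, as one sees by separating the cases $R\ge\tau$ and $R<\tau$. Apply this to (1.6), and recall that $\mathbf f-M\mathbf y=b-Me-\bar\varepsilon\mathbf 1$. With $\Gamma^+=\max(\Gamma,0)$, we find that

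$$\{\Gamma^+(h)/n\}^{1/2}\ \text{ and }\ L(h)^{1/2}\ \text{ both equal }\ (1+o_P(1))(R/n)^{1/2}+O_P(\delta_n). \tag{2.10}$$

The same expansion of $\|\tilde b-\tilde Me\|^2$, combined with (2.8), gives

$$\tilde L(h)^{1/2}\le(1+o_P(1))(R/n)^{1/2}+O_P(\delta_n). \tag{2.11}$$

First take $h=\min\{n-1,\lceil n\eta^{1/2}+n^{1/2}\rceil\}$. Then $h/n\to0$ and $V/n\to0$, so $R=o_P(n)$ by (2.2) and (2.3). Hence the minima of $\Gamma^+/n$, $L$ and $\tilde L$ over $H_n$ tend to zero. By (S.4), the minimizers of $\Gamma$, $L$ and $\tilde L$ must all tend to infinity.

We may therefore use (2.10) and (2.11) at $h^*$ and at a minimizer $h^\circ$ of $L$. Since $\Gamma^+(h^*)\le\Gamma^+(h^\circ)$, this proves (1.5), and with it (1.3).

Finally, assume (C.4) and let $h$ minimize $\tilde L$. The matrix $\tilde M(h)-M(h-1)$ annihilates $\mathbf 1$. Its entries are bounded in absolute value by those of $\lambda I/h+\lambda S_h/h^2$, so its operator norm is at most $C/h$. By (2.8) at $h-1$,

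$$\|\{\tilde M(h)-M(h-1)\}\mathbf y\|^2\le Cn(F^2+s^2)/h^2=o_P\{R(h-1)\}.$$

Together with (2.10) at $h-1$, this gives

$$\min L^{1/2}\le(1+o_P(1))\min\tilde L^{1/2}+O_P(\delta_n). \tag{2.12}$$

Thus $\tilde L$ can replace $L$ in (1.5). □

**PROOF THAT $\min_h\tilde L(h)\to0$ IMPLIES (1.4).** For any error vector,

$$\|\tilde M\varepsilon\|^2\ge\tfrac12n\bar\varepsilon^2-2n^{-1}\langle\mathbf 1,\tilde Me\rangle^2+\|\tilde Me\|^2 .$$

Use (S.1)–(S.3) with $\varphi_3$. The lower bound on $D(\tilde M)$ has order $s^2(n/h)^{3/4}$, while the two error terms have orders $s^2(n/h)^{1/4}$ and $s^2(n/h)^{5/8}$. Young's inequality and (2.2) therefore give, for all exchangeable errors,

$$n\bar\varepsilon^2+s^2(n/h)^{3/4}\lesssim\|\tilde M\varepsilon\|^2+s^2,\qquad\|\tilde Me\|^2\lesssim s^2n/h. \tag{2.13}$$

Now assume (C.1) and $\min_h\tilde L(h)\to0$. Then

$$P\Big\{\min_h\|\tilde M(h)\varepsilon\|\le(2F+1)n^{1/2}\Big\}\to1. \tag{2.14}$$

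*The tail condition.* Suppose that $\Phi(t)=tP(|\varepsilon_1|>t)$ does not tend to zero. There are then $c_0>0$ and a sequence $t\to\infty$ along which

$$\Phi(t)\ge c_0\max\Big\{1,\sup_{x\le t}\Phi(x)\Big\}.$$

This is clear if $\Phi$ is bounded. Otherwise, take near-maximizers of $\Phi$ on growing intervals $[0,T]$.

Fix $\theta\in(0,1)$, and put $n=\lfloor\theta/P(|\varepsilon_1|>t)\rfloor$ and $\sigma^2=\theta t^2/n$. Then $n\to\infty$ and

$$n\le\sigma^2/c_0^2,\qquad E\varepsilon_1^21\{|\varepsilon_1|\le t\}\le2\int_0^t\Phi\le2\sigma^2/c_0. \tag{2.15}$$

Let $\varepsilon^0$ have i.i.d. coordinates with the law of $\varepsilon_1$ given $|\varepsilon_1|\le t$. Form $\varepsilon^1$ by replacing a uniformly chosen coordinate $J$ of $\varepsilon^0$ by an independent draw from the law of $\varepsilon_1$ given $|\varepsilon_1|>t$. These exchangeable vectors are distributed as $\varepsilon$ given that no error, respectively exactly one error, exceeds $t$ in absolute value. The two conditioning events have positive limiting probabilities, so (2.14) holds for both vectors. Denote their values of $s$ by $s_0$ and $s_1$.

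Every $O_P$ bound in the rest of this step holds, for large $t$, with constants that do not depend on $\theta$.

By (2.15), $s_0=O_P(\sigma)$. Then (2.13)–(2.15) give $n^{1/2}|\bar\varepsilon^0|=O_P(\sigma)$. Also $P(|\varepsilon_1^0|>t/2)\to0$. Comparing $\varepsilon^1_J$ with $\varepsilon_J^0$ and with one other coordinate, we see that with probability tending to one,

$$|\varepsilon_J^1-\varepsilon_J^0|\ge t/2,\qquad s_1^2\ge t^2/(8n)\ge\sigma^2/8 .$$

Let $h$ minimize $\|\tilde M(h)\varepsilon^1\|$. This minimum is $O_P(\sigma)$, so the first part of (2.13), applied to $\varepsilon^1$, gives $n/h=O_P(1)$. The second part, applied to $\varepsilon^0$, and the bound on $\bar\varepsilon^0$ now give $\|\tilde M(h)\varepsilon^0\|=O_P(\sigma)$. Consequently

$$\|\tilde M(h)(\varepsilon^1-\varepsilon^0)\|=O_P(\theta^{1/2}tn^{-1/2}).$$

On the other hand, $h\varphi_3(h)\le n$. So (2.6) supplies a constant $c=c(p,\lambda)>0$ such that, with probability at least $0.9$, column $J$ of every $\tilde M(h)$ has length at least $cn^{-1/2}$. The left side above is then at least $ctn^{-1/2}/2$ with probability at least $0.9-o(1)$. For small $\theta$ this is a contradiction. Hence $\Phi(t)\to0$, and so $\eta\to0$.

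*The centering condition.* Return to the original errors, and let $h$ minimize $\tilde L$. By (2.13), $\bar\varepsilon=O_P(1)$ and $s^2\varphi_3^3=O_P(n)$. Since $s^2=o_P(n)$, it follows that $s^2\varphi_3=o_P(n)$. Thus (S.1) with $m=1$ gives $\langle\tilde b-\bar\varepsilon\mathbf 1,\tilde Me\rangle=o_P(n)$, and

$$\|\tilde b-\bar\varepsilon\mathbf 1\|^2\le n\tilde L(h)+o_P(n)=o_P(n).$$

The operator norm of $\tilde M$ is bounded, and for each fixed $k$,

$$\sum_{j=0}^{k-1}\tilde M^j(\tilde b-\bar\varepsilon\mathbf 1)=\mathbf f-\tilde M^k\mathbf f-k\bar\varepsilon\mathbf 1 .$$

Hence $k|\bar\varepsilon|\le2F+o_P(1)$. As $k$ is arbitrary, $\bar\varepsilon\to0$, which is equivalent to (1.4). □

We have now proved the main result.

**THEOREM 1.** *Let $f$ be continuous on a compact subset of $R^p$, let the design points be any distinct points of that set, and assume (C.1)–(C.3). The following are equivalent:*

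*(a) $\tilde L(h^*)\to0$ in probability;*

*(b) $\min_{h\in H_n}\tilde L(h)\to0$ in probability;*

*(c) the error distribution satisfies (1.4).*

*When they hold, so does (1.5). If (C.4) also holds, then*

$$\tilde L(h^*)^{1/2}\le(1+o_P(1))\min_{h\in H_n}\tilde L(h)^{1/2}+O_P(\delta_n).$$

**COROLLARY.** *Assume (C.1)–(C.4) and (1.4), and let the errors be symmetric or have finite variance. Suppose there are constants $c>0$, $h_0$ and $0<a<2$ such that $\|b\|^2\ge cn(h/n)^a$ for $h_0\le h<n$. Then $\tilde L(h^*)/\min_h\tilde L(h)\to1$ in probability.*

**PROOF.** In both cases $\bar\varepsilon^2=O_P(\eta)$. For symmetric errors this follows by conditioning on the $|\varepsilon_i|$.

At a minimizer $h$ of $L$ we have $R=o_P(n)$, so (2.9) gives $V=O_P(\Lambda^2R)$. Therefore

$$(\eta/\Lambda^2)^{a/(1+a)}\le\max\{(h/n)^a,\ \eta n/(h\Lambda^2)\}=O_P(R/n).$$

Since $a/(1+a)<2/3$, we get $\delta_n^2=o_P(R/n)$. By (2.10) and (2.12), $\delta_n^2=o_P(\min\tilde L)$, and Theorem 1 applies. □

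**REMARK 1.** The bias condition holds with $a=3/p$ for the regular grid in $[0,1]^p$, $p\ge2$, when $f$ is the first coordinate. To see this, put $r=(h/n)^{1/p}$. For small $c$ and large $h$, any row of $M$ gives weight at most $1/4$ to the strip $\{f\le2cr\}$. The bias is therefore at least $cr/2$ in absolute value throughout $\{f\le cr\}$. So least squares cross-validation can be asymptotically optimal even when $E|\varepsilon_1|=\infty$.

**REMARK 2.** With finite variance, $\delta_n^2=O_P\{(\log n/n)^{2/3}\}$. We do not claim that the exponent $2/3$ is best possible. Unlike the bound of Azadkia (2019), (1.5) carries no exponential tail estimate. It compares $h^*$ only with other choices of $h$, and says nothing about robust nonlinear estimates.

## 3. Errors with unequal distributions

We now assume only that, for each $n$, the errors are independent with mean zero. Their distributions may depend on $n$. Put $A_0=I$ and $A_k=S_k/k$ for $1\le k<n$. By (2.1), $M$ and $\tilde M$ are convex combinations of these matrices under (C.2). In this section $D(N)$ is formed with $\varepsilon$ in place of $e$, and (2.2) holds with the same change.

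**THEOREM 2.** *Let $f$ and the design be as in Theorem 1, let the errors be independent with mean zero, and assume (C.2).*

*(a) Suppose the variances are uniformly bounded, $E|\varepsilon_i|\ge c>0$ for all but a bounded number of indices, and $W_{n,h_n}(1)\to0$ for some $h_n=o(n)$. Then $\tilde L(h^*)\to0$.*

*(b) Suppose (C.3) holds and all $|\varepsilon_i|$ are stochastically dominated by one integrable variable $\zeta$. Then $L(h^*)\to0$.*

*(c) For any $1<q<2$, part (a) becomes false if bounded variances are replaced by bounded absolute moments of order $q$. The counterexample has uniform weights, and its design and error distributions depend on $n$.*

Part (a) contains the theorem of Li (1984), since bounded fourth moments and variances bounded away from zero keep $E|\varepsilon_i|$ away from zero. It drops both of his design conditions and weakens his conditions on moments and weights.

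**PROOF OF (a).** Apply Lemma 2.2 to each of the $O(\log^2n)$ pairs of dyadic blocks, splitting $\mathbf f$ into positive and negative parts. This gives

$$\max_{0\le k,l<n}\big\{|Q(A_k^TA_l;\varepsilon)|+|\langle A_k\mathbf f,A_l\varepsilon\rangle|\big\}=O_P(n^{1/2}\log n). \tag{3.1}$$

Hence, uniformly in $h$,

$$CV(h)=\|\varepsilon\|^2+\|b\|^2+D(M)+O_P(n^{1/2}\log n),\qquad n\tilde L(h)=\|\tilde b\|^2+D(\tilde M)+o_P(n). \tag{3.2}$$

By (2.2) and (2.3), $\|b\|^2+D(M)=o_P(n)$ at $h_n$, and therefore also at $h^*$.

The set $\mathscr J=\{i(1):1\le i\le n\}$ has at least $n/\gamma$ elements. By Chebyshev's inequality, $\sum_{j\in\mathscr J}|\varepsilon_j|\ge cn$ with probability tending to one. On that event,

$$D(M)\ge W(1)^2\sum_{j\in\mathscr J}\varepsilon_j^2\ge c^2nW(1)^2 .$$

Thus $W_{n,h^*}(1)\to0$. Now (2.2) and (3.2) give $\tilde L(h^*)\to0$. □

**PROOF OF (b).** Let $U_i$ and $U_i'$ be nonnegative functions of $\varepsilon_i$, stochastically dominated by two variables with means $\mu$ and $\mu'$. We claim that for $x>0$,

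$$P\Big\{\max_{k\ge1}\langle U,A_kU'\rangle>Cx\mu\mu'n\Big\}\le C/x. \tag{3.3}$$

We may take $\mu=\mu'=1$. Let $Y$ be the product of independent versions of the two dominating variables. Outside an event of probability at most $n\sum_{r\ge1}P(Y>xnr)\le1/x$, we have $U_iU'_{i(r)}\le xnr$ for all $i$ and all $r\ge1$.

For dyadic $H$ and pairs with $(S_H)_{ij}=1$, put $Y_{ij}=\min(U_iU_j',xnH)$ and

$$\hat Y_{ij}=Y_{ij}-E(Y_{ij}\mid\varepsilon_i)-E(Y_{ij}\mid\varepsilon_j)+EY_{ij}.$$

Then $Y_{ij}\le\hat Y_{ij}+U_i+U_j'$. Off the exceptional event,

$$\langle U,S_HU'\rangle\le\sum\hat Y_{ij}+H\sum_iU_i+\gamma H\sum_jU_j' .$$

The $\hat Y_{ij}$ belonging to different unordered pairs are orthogonal, so $E(\sum\hat Y_{ij})^2\le2nH\,E\min(Y,xnH)^2$. Therefore

$$\sum_HP\Big(\sum\hat Y_{ij}>xnH\Big)\le\frac2xE\sum_H\min\Big(\frac{Y^2}{xnH},\,xnH\Big)\le\frac8x .$$

Markov's inequality handles $\sum U_i$ and $\sum U_j'$. Since $A_k\le2S_H/H$ on the block $H$, (3.3) follows.

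Write $\varepsilon=u+w$, where $u_i$ is the centered version of $\varepsilon_i1\{|\varepsilon_i|\le T\}$. Then $|w_i|$ is dominated by a variable with mean $2E\zeta1\{\zeta>T\}$, and $|u_i|$ by one with mean $2E\zeta$. In the identity

$$\langle\varepsilon,b-M\varepsilon\rangle=\langle u,b-Mu\rangle+\langle w,b\rangle-\langle w,M\varepsilon\rangle-\langle u,Mw\rangle,$$

bound the first term by (3.1), the second by $2F\sum|w_i|$, and the last two by (3.3). Letting $n\to\infty$ and then $T\to\infty$, we obtain

$$\max_h|CV(h)-\|\varepsilon\|^2-nL(h)|=o_P(n).$$

It remains to find one sequence $h$ with $L(h)\to0$. With probability tending to one, truncation at $n$ changes no error. The truncated means tend to zero uniformly, and the truncated variances are at most $v_n=1+E\min(\zeta,n)^2=o(n)$. Take $h=\lceil(nv_n)^{1/2}\rceil$. The variance contribution to $L(h)$ has mean at most $\lambda v_n/h\to0$, and (2.3) handles the bias. □

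**PROOF OF (c).** On $[0,1]^2$, let $f(u,v)=1/(1-\log v)$, with $f(u,0)=0$. For large $m$ put

$$k=\lceil\log^3m\rceil,\qquad n=m(2k+3),\qquad t=1/(100m).$$

The design has $m$ groups, indexed by $l=0,\dots,m-1$. Group $l$ has $k+1$ lower points on $[l/m,\,l/m+t/2]\times\{0\}$, another $k+1$ points on the parallel segment at height $t$, and a lone point $(l/m,10t)$.

At $h=k$, no lone point is a neighbor of any point, and only lone points have nonzero bias. Thus $\|b\|^2\le m$.

For any $h$, a lower point and its $h$ neighbors make up a union of whole groups and parts of at most two more. If $h\ge4(k+1)$, at least a quarter of these neighbors therefore have height at least $t$. So $\|b\|^2\ge cn/\log^2n$ for all such $h$.

Start with independent fair signs as errors. At each lone point, independently with probability $1/m$, multiply the sign by $a=m^{1/q}$. Then $|\varepsilon_i|\ge1$ and $E|\varepsilon_i|^q\le2$. With probability tending to $\exp(-1)$, exactly one sign is multiplied, say at $J$. We work on that event.

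Before the multiplication, every coordinate of $\mathbf y-M(h)\mathbf y$ is at most 3 in absolute value. The multiplication adds $\pm(a-1)$ times column $J$ of $I-M(h)$. The added vector has absolute sum at most $(1+\gamma)a$. Its squared length is at least $(a-1)^2$, with equality at $h=k$. Applying (3.2) to the signs, we find that, uniformly in $h\ge4(k+1)$,

$$CV(h)-CV(k)\ge cn/\log^2n-m-n/k-O_P(a+n^{1/2}\log n).$$

The right side is positive with probability tending to one, and then $h^*<4(k+1)$. The estimate at $x_J$ gives weight $1/h^*$ to $y_J$, so

$$\tilde L(h^*)\ge n^{-1}\Big\{\frac{a}{4(k+1)}-2\Big\}^2\to\infty,$$

because $2/q>1$. □

**REMARK 3.** Li (1984, Remark 1) asked whether $\tilde M(h^*)\mathbf y$ is better than $M(h^*)\mathbf y$. The errors just constructed satisfy the assumptions of Theorem 2(b). With infinite variance allowed in the limit and unequal error distributions, the deleted estimate can thus be consistent while the full estimate is not.

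## APPENDIX

**PROOF OF LEMMA 2.1.** Let $\mathscr N_i=\{i(1),\dots,i(k)\}$. Cover $R^p\setminus\{0\}$ by $\gamma$ cones, in each of which any two vectors make an angle smaller than $\pi/3$. Place their common vertex at $x_j$. If $x_i$ and $x_{i'}$ lie in one cone and $\|x_{i'}-x_j\|\le\|x_i-x_j\|$, then $\|x_i-x_{i'}\|<\|x_i-x_j\|$.

Now take any collection of indices $i$ in one cone, each having $j\in\mathscr N_i$. The member farthest from $x_j$ has all the other members in its neighbor set. That set also contains $j$, so the collection has at most $k$ members. This proves (i).

Part (ii) is trivial if $k=0$ or $\theta(k+1)<1$. Otherwise put $u=\theta(k+1)-1$ and $\mathscr B=\{j:d_k(j)\le u\}$. Since

$$\sum_{i\in\mathscr B}\#(\mathscr N_i\cap\mathscr B)\le\sum_{j\in\mathscr B}d_k(j)\le u\,\#\mathscr B,$$

the set $\mathscr B'=\{i\in\mathscr B:\#(\mathscr N_i\cap\mathscr B)\le2u\}$ contains at least half of $\mathscr B$.

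For any $j$, the farthest-member argument shows that each cone at $x_j$ contains at most $2u+1$ indices $i\in\mathscr B'$ with $j\in\mathscr N_i$. Counting these pairs $(i,j)$ in two ways gives

$$\tfrac12k\,\#\mathscr B\le k\,\#\mathscr B'\le\gamma(2u+1)n\le4\gamma\theta kn. \qquad\square$$

**PROOF OF LEMMA 2.2.** *Independent coordinates.* This case uses standard symmetrization and chaining for monotone processes; compare Pollard (1990).

Let $z'$ be an independent copy of $z$. Each form evaluated at $z$ is the conditional expectation, given $z$, of the same form at $z-z'$. By Jensen's inequality we may therefore assume that the coordinates are symmetric.

Condition on their absolute values, and put $[B]^2=\sum_{i\ne j}B_{ij}^2z_i^2z_j^2$. For a polynomial of degree at most two in independent fair signs, the $L^8$ norm is at most seven times the $L^2$ norm (Bonami, 1970). Hence the conditional $L^8$ norm of $Q(B;z)$ is at most $C[B]$.

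Put $a=[U_H^TB_H]$, $G_1(k)=[U_k^TB_H]^2$ and $G_2(l)=[U_H^TB_l]^2$. Monotonicity and the inequality $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$ give

$$[U_k^TB_l-U_{k'}^TB_{l'}]\le|G_1(k)-G_1(k')|^{1/2}+|G_2(l)-G_2(l')|^{1/2}.$$

For $\nu=0,1,\dots$, cut $[0,a^2]$ into $4^\nu$ equal intervals. Classify the pairs $(k,l)$ by the intervals containing $G_1(k)$ and $G_2(l)$. This yields nested partitions with at most $16^\nu$ classes, each of diameter at most $2^{1-\nu}a$. For large $\nu$ all diameters are zero.

Choose a representative of each class and link it to the representative of its parent. The largest increment along the links at level $\nu$ has $L^8$ norm at most $C16^{\nu/8}2^{-\nu}a=C2^{-\nu/2}a$. Summing over $\nu$, we see that $\max_{k,l}|Q(U_k^TB_l;z)|$ has conditional $L^8$ norm at most $Ca$. Finally, $Ea^2\le C\sigma^4\|U_H^TB_H\|_F^2$.

For the linear forms, repeat the argument with the vectors $B_l^Tu_k$ and the seminorm $[v]^2=\sum v_j^2z_j^2$.

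*Random permutation.* We couple sampling with and without replacement, in the spirit of Hoeffding (1963). Independently of $z$, give the indices i.i.d. uniform labels from $\{1,\dots,n\}$. In each group of indices with a common label, choose a representative uniformly. Let $\psi(i)$ be the representative of the group of $i$, and put $z_i^*=z_{\psi(i)}$.

Given $\psi$, the permutation assigns to the groups distinct, uniformly chosen positions in the fixed vector. The labels have the same conditional law. So the $z_i^*$ are i.i.d. draws from that vector, with mean zero and variance $\sigma^2$.

Let $\alpha_1=P\{\psi(i)=i\}\ge(1-1/n)^{n-1}$. By symmetry and $\sum z_j=0$,

$$E(z_i^*\mid z)=\Big(\alpha_1-\frac{1-\alpha_1}{n-1}\Big)z_i .$$

The coefficient is bounded away from zero for $n\ge5$. Jensen's inequality transfers the linear bound from $z^*$ to $z$.

For $i\ne j$, write $E(z_i^*z_j^*\mid z)=\sum_{k,l}p_{kl}z_kz_l$, where $p_{kl}=P\{\psi(i)=k,\psi(j)=l\}$. The coefficient $\alpha_2=p_{ij}$ is the same for all $i\ne j$. It is at least $(1-1/n)(1-2/n)^{n-2}\ge c$, the probability that both indices form singleton groups. The remaining terms are of four kinds, and by symmetry $p_{kl}$ does not depend on which indices outside $\{i,j\}$ are involved.

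1. If $k,l\in\{i,j\}$ and $(k,l)\ne(i,j)$, then $p_{kl}\le1/n$.
2. If exactly one of $k,l$ is outside $\{i,j\}$, then $p_{kl}\le1/(n-2)$. The outside coordinates sum to $-z_i-z_j$.
3. If both are outside and distinct, then $p_{kl}\le1/\{(n-2)(n-3)\}$. The products $z_kz_l$ sum to $(z_i+z_j)^2-\sum_{k\ne i,j}z_k^2$.
4. If $k=l$ is outside, then $p_{kk}\le1/n^2$, since three labels must agree.

It follows that

$$|E(z_i^*z_j^*\mid z)-\alpha_2z_iz_j|\le C(z_i^2+z_j^2+\sigma^2)/n .$$

For every nonnegative $B$ with row and column sums at most $\kappa$, summation gives

$$|E\{Q(B;z^*)\mid z\}-\alpha_2Q(B;z)|\le C\kappa\sigma^2 .$$

Jensen's inequality and the independent case now yield the quadratic bound. □
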